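# Tight Bounds for a Distributed Privacy-Preserving Learning Dynamics in General Social Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to absolute constants, the resources needed by the locally private social learning algorithm of Tao et al. In that algorithm, $N$ agents learn the best of $M$ options, and each $\varepsilon$-private report travels along $k$ random walks of length $\ell$. Its known regret bound of $6\delta$, where $\delta$ is the learning rate, requires $N$ and $k$ to exceed $M^{2\ln 5/\delta^2}$ and the walks to mix. Let $\varepsilon\le1$, let $\delta$ be below an absolute constant, and let the exploration rate be $\delta^2/6$. We show that the thresholds for this guarantee to hold on all connected graphs of maximum degree at most $d$, where $3\le d<N$, are
$$N\asymp\frac{M^2}{\varepsilon^2\delta^3},\qquad k\asymp\frac{M^2\ln(1/\delta)}{\varepsilon^2\delta^2},\qquad \ell\asymp\frac{M^4}{\varepsilon^4\delta^5}+\frac{dM^2\ln(1/\delta)}{\varepsilon^2\delta^2}.$$
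Above all three thresholds, the unmodified algorithm succeeds from every initial state, with no mixing assumption and no upper limit on the horizon. Below any one of them, it fails on an explicit graph. The lower bounds concern this algorithm, not all private protocols.

## 1 Introduction

A group can identify the best of several uncertain options even when none of its members keeps statistics. Each member tries an option with probability equal to its popularity, and is slightly more likely to keep it after a good reward. The popularities then serve as the weights of a multiplicative weights learner [2].

Tao et al. [1] adapted this dynamics to agents who distrust one another and communicate over a general network. A round of their algorithm has four stages:

- **Perturbing**: an agent randomizes its adoption to obtain $\varepsilon$-local differential privacy (LDP).
- **Disseminating**: it sends $k$ copies of the report, called tokens, along random walks of length $\ell$.
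- **Sampling**: it estimates the popularities, clips negative estimates to zero, normalizes, and draws an option.
- **Adopting**: it keeps that option with a probability that depends on the current reward.

They prove a regret bound of $6\delta$ for a population that is exponential in $1/\delta^2$. At the value $\delta=0.02$ used in their simulations, the theorem asks for more than $M^{8000}$ agents. This leaves three questions. *How many agents does the algorithm really need? How many copies of a report must be sent? How far must they travel?*

We answer all three for small $\delta$, $\varepsilon\le1$ and exploration rate $\delta^2/6$. The last column below is necessary and sufficient, up to constants, in the worst case over connected graphs of maximum degree at most $d$, where $3\le d<N$.

| Resource | Required in [1] | This paper |
|---|---|---|
| Agents $N$ | more than $M^{2\ln5/\delta^2}$ | $M^2/(\varepsilon^2\delta^3)$ |
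| Tokens $k$ | more than $M^{2\ln5/\delta^2}\ln N$ | $M^2\ln(1/\delta)/(\varepsilon^2\delta^2)$ |
| Walk length $\ell$ | the mixing time | $M^4/(\varepsilon^4\delta^5)+dM^2\ln(1/\delta)/(\varepsilon^2\delta^2)$ |

On bounded-degree graphs, therefore, neither $k$ nor $\ell$ has to grow with the network, however slowly it mixes. High-degree vertices, on the other hand, can force $\ell$ to be linear in $N$. When the walks do mix, the first two rows are tight on every individual graph.

Sec. 2 discusses earlier work. Sec. 3 gives the model and Sec. 4 recalls the algorithm. Sec. 5 contains the theorems and their proofs, and Sec. 6 concludes.

## 2 Related Work

### 2.1 Social Learning

Celis, Krafft and Vishnoi [2] analyze the non-private dynamics by coupling it to its infinite-population limit. The coupling error grows by a factor of $5$ per round, and [1] inherits its exponential population from this argument. Su, Zubeldia and Lynch [3] and Li et al. [4] study other bounded-memory dynamics on graphs. Lazarsfeld and Alistarh [5] obtain polylogarithmic cumulative regret for a memoryless protocol on the complete graph. The protocols in [3]–[5] are not private. To our knowledge, [1] gives the best previous bound for the private dynamics, and no lower bound was known.

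We avoid the coupling and use a potential instead. It modifies the familiar logarithmic potential for multiplicative weights with uniform mixing [6].

### 2.2 Privacy Noise and Clipping

The perturbation in [1] is that of RAPPOR [7]. Wang et al. [8] show that clipping and normalizing a private histogram biases rare items upward. They consider a single estimate, whereas here the bias is fed back in every round.

The closest mathematical model is the *serial harness with a wall* of Ferrari et al. [9]: repeated averaging on a lattice, with i.i.d. noise, clipped at zero. Our lower bound adapts two of their ideas, namely comparison with the unclipped process and a balance equation for the clipped mass. Our setting adds arbitrary graphs, state-dependent noise, selection, and $M$ coordinates coupled by normalization. We also use the standard bound on degree sums along shortest paths, which was applied to Metropolis walks in [10].

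## 3 Motivations, Models and Preliminaries

| Symbol | Meaning |
|---|---|
| $K,\ \Lambda,\ T$ | $M^2/(\varepsilon^2\delta^2)$, $\ \ln(1/\delta)$, $\ \lceil1/\delta\rceil$ |
| $\langle f\rangle$ | the average $\frac1N\sum_i f_i$ over agents |
| $Y_+,\ Y_-$ | $\max\{Y,0\}$, $\ \max\{-Y,0\}$ |
| $\lVert Y\rVert_q$ | $(\mathbb E\lvert Y\rvert^q)^{1/q}$ |
| $c,\ C$ | positive constants that may change between lines, absolute unless stated otherwise |

### 3.1 Motivations

The following heuristic explains the exponents. The proofs do not rely on it. Selection removes a bad option in about $T$ rounds. Meanwhile, privacy noise moves its popularity up and down, and clipping turns these fluctuations into a positive bias. Regret $O(\delta)$ allows a bias of only $O(\delta/M)$ per option.

- With perfect mixing, the accumulated noise has size $\varepsilon^{-1}\sqrt{T/N}$.
- Token noise is averaged away at once, but its largest value in $T$ rounds is about $\varepsilon^{-1}\sqrt{\Lambda/k}$.
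- On a path, noise of age $t$ has spread over only $\sqrt{t\ell}$ agents, so it accumulates to $\varepsilon^{-1}(T/\ell)^{1/4}$.

### 3.2 System Model

The $N$ agents are the vertices of a connected undirected graph, and agent $i$ has degree $N_i$. There are $M\ge2$ options. In round $r$, option $j$ has a quality signal $\Phi_j^r\sim\mathsf{Bernoulli}(\eta_j)$, shared by all agents. The signals are independent, and $\eta_1=\max_j\eta_j$.

The algorithm has parameters $0<\varepsilon\le1$, $\beta>1/2$ and $0\le\mu\le\delta^2/6$, where $\delta=\ln\frac{\beta}{1-\beta}\le1$. We write $\gamma=2\beta-1\le\delta/2$.

### 3.3 Social Learning Dynamics

Let $X^r_{ij}$ indicate that agent $i$ adopts option $j$ in round $r$. The initial adoptions $X^0$ are arbitrary. The popularity $Q_j^r$ is the fraction of adopters who hold $j$, and we take $Q^r$ to be uniform if nobody adopts. For a distribution $p$ on options, let $\Delta(p)=\sum_jp_j(\eta_1-\eta_j)$. As in [1],
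$$\mathsf{Regret}(R)=\eta_1-\frac1R\sum_{r=1}^R\sum_j\mathbb E[Q_j^{r-1}\Phi_j^r]=\frac1R\sum_{r=0}^{R-1}\mathbb E\,\Delta(Q^r).$$

### 3.4 Preliminaries

#### 3.4.1 Metropolis–Hastings Random Walk

The walk moves from $i$ to a neighbor $a$ with probability $\Psi(i,a)=1/\max\{N_i,N_a\}$, and otherwise stays at $i$. A token from $a$ ends at $i$ with probability $P(a,i)$, where $P=\Psi^\ell$.

Most of our analysis allows any symmetric stochastic matrix $P$. For such a matrix, $P^{2t}(i,i)=\sum_aP^t(i,a)^2$ is nonincreasing in $t$ and at least $1/N$.

**Definition 3.1.** Let
$$G_i(s)=\frac1k+\sum_{t=1}^sP^{2t}(i,i),\qquad \kappa=\max_{a,i}P(a,i).$$
We always have $P^2(i,i)\le\kappa$. We call $P$ *$A$-balanced* if $\frac1N\operatorname{tr}P^2\ge\kappa/A$.

#### 3.4.2 Basic Facts

We use Hoeffding's lemma, the maximal inequalities of Doob and Kolmogorov, and the following theorem.

**Theorem 3.1 (Berry–Esseen [11]).** *Let $Y_a$ be independent and centered, with total variance $v$. The distribution function of $\sum_aY_a/\sqrt v$ is uniformly within $Cv^{-3/2}\sum_a\mathbb E|Y_a|^3$ of the standard normal one.*

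We also use two elementary inequalities. The first holds for $t>0$ and $q\ge1$. The second holds for centered $Y$, by Hölder's inequality.
$$\mathbb E(Y-t)_+\le t\,(\|Y\|_q/t)^q,\qquad \mathbb EY_+\ge\frac{(\mathbb EY^2)^{3/2}}{2(\mathbb EY^4)^{1/2}}.\tag{1}$$

## 4 Algorithm

We restate round $r\ge1$ of the algorithm of [1].

### 4.1 Stage 1: Perturbing

An agent $a$ that adopted an option in round $r-1$ flips each bit of $X_a^{r-1}$ independently with probability $1/(e^{\varepsilon/2}+1)$. The resulting report $\widetilde X_a^r$ is decoded as
$$\xi_{aj}^r=\frac{(e^{\varepsilon/2}+1)\widetilde X^r_{aj}-1}{e^{\varepsilon/2}-1}.$$
Given the adoption,
$$\mathbb E\,\xi^r_{aj}=X^{r-1}_{aj},\qquad|\xi^r_{aj}|\le\frac3\varepsilon,\qquad\operatorname{Var}\xi^r_{aj}=\frac1{4\sinh^2(\varepsilon/4)}\ge\frac1{\varepsilon^2}.\tag{2}$$
An agent without an adoption is silent, and we set $\xi_a^r=0$.

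### 4.2 Stage 2: Disseminating

Each report is carried by $k$ independent walks of length $\ell$; in [1], $k$ is written $hg(N)$. A round lasts until all walks have ended. Let $L^r_{ai}$ be the number of tokens from $a$ that end at $i$. For convenience we draw destinations for silent agents too.

### 4.3 Stage 3: Sampling

Agent $i$ averages the decoded reports it receives, clips at zero, normalizes, and explores with probability $\mu$. Normalization cancels the number of received tokens. So the agent selects $j$ with probability
$$p^r_{ij}=(1-\mu)\frac{(y^r_{ij})_+}{Z_i^r}+\frac\mu M,\qquad y^r_{ij}=\frac2k\sum_aL^r_{ai}\xi^r_{aj},\qquad Z_i^r=\sum_j(y^r_{ij})_+.\tag{3}$$
If $Z_i^r=0$, we let it select uniformly.

### 4.4 Stage 4: Adopting

An agent that selected $j$ adopts it with probability $\beta$ if $\Phi_j^r=1$, and with probability $1-\beta$ otherwise. We write this probability as $\omega_j^r/2$, so that $\omega_j^r=1\pm\gamma$.

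## 5 Analysis

We first bound the return probabilities of the tokens in Sec. 5.1. In Sec. 5.2 we show how they govern the regret. Sec. 5.3 treats other perturbation mechanisms.

### 5.1 Communication

**Lemma 5.1.** *On a connected graph of maximum degree at most $d$, the matrix $P=\Psi^\ell$ satisfies*
$$G_i(s)\le\frac1k+C\Big(\frac sN+\sqrt{\frac s\ell}+\frac d\ell\Big),\qquad\kappa\le C\Big(\frac1N+\frac1{\sqrt\ell}+\frac d\ell\Big).$$

*Proof.* Fix $i$ and an integer $n\ge1$. Put $\alpha=1-\frac1{2n}$, $f(a)=\sum_{t\ge0}\alpha^t\Psi^t(i,a)$ and $F=f(i)$. Then $\sum_af(a)=2n$, and $(I-\alpha\Psi)f$ is the indicator of $i$. Taking the inner product with $f$ gives
$$\sum_{\text{edges }aa'}\Psi(a,a')(f(a)-f(a'))^2\le F/\alpha\le2F.$$
The set $S=\{f>F/2\}$ has at most $4n/F$ vertices. If it contains every vertex, then $F\le4n/N$.

Otherwise, take a shortest path $i=a_0,\dots,a_m$ to the complement of $S$. All neighbors of $a_0,\dots,a_{m-2}$ lie in $S$, and no vertex is adjacent to more than three vertices of a shortest path. Hence the degrees of $a_0,\dots,a_{m-2}$ sum to at most $3|S|$, and $\sum_t1/\Psi(a_t,a_{t+1})\le6|S|+2d$. By Cauchy–Schwarz,
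$$(F/2)^2\le(24n/F+2d)\cdot2F,$$
so $F\le C(\sqrt n+d)$.

Since $\alpha^n\ge1/2$, in both cases $\sum_{t\le n}\Psi^t(i,i)\le C(n/N+\sqrt n+d)$. Monotonicity of the even return probabilities gives
$$\sum_{t=1}^s\Psi^{2t\ell}(i,i)\le\frac1\ell\sum_{t=1}^{s\ell}\Psi^{2t}(i,i),$$
which proves the first bound. The second is trivial for $\ell=1$. For $\ell\ge2$, use the case $s=1$ of the last display together with $\Psi^\ell(a,i)^2\le\Psi^{2\lfloor\ell/2\rfloor}(a,a)\,\Psi^{2\lceil\ell/2\rceil}(i,i)$. ∎

Two graphs attain these bounds.

**Lemma 5.2.** *Let $3\le d<N$. There are connected non-bipartite graphs with $N$ vertices and maximum degree at most $d$, on which $\Psi^\ell$ is $C$-balanced, with the following properties.*

1. *On the first graph, $G_i(T)\ge c(T/N+\sqrt{T/\ell})$ for at least $N/4$ agents.*
2. *The second graph exists whenever $d/\ell>100(1/N+1/\sqrt\ell)$, and it has $\kappa\ge c\min\{1,d/\ell\}$.*

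*Proof.* (1) Take the path $1,\dots,N$ and add the edge $\{1,3\}$. Let $N/4\le i\le3N/4$ and $t\ge1$. If $N\ge100\sqrt t$, the walk is a simple random walk within distance $2\sqrt t$ of $i$. By Kolmogorov's inequality it stays there for $t$ steps with probability at least $3/4$. Cauchy–Schwarz then gives $\Psi^{2t}(i,i)\ge c/\sqrt t$.

Combining this with $\Psi^{2t}(i,i)\ge1/N$, we obtain $\Psi^{2t}(i,i)\ge c(1/N+1/\sqrt t)$ for all $t$. The case $t=\ell$, with Lemma 5.1 for degree $3$, proves balance. The case $t=T\ell$ proves the claim, because $G_i(T)\ge T\,\Psi^{2T\ell}(i,i)$.

(2) The assumption implies $d>100$ and $s:=\lceil\ell/d\rceil\le N/50$. Form $\lfloor N/(2s)\rfloor$ disjoint paths of $s$ vertices each. Place the remaining vertices on a circle, and join each to its $\lfloor d/5\rfloor$ nearest vertices on either side. Attach each path by one end to its own circle vertex. The graph contains triangles, and the circle vertices have degrees between $d/3$ and $d$.

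Let $f$ be the indicator of one path, divided by $\sqrt s$. Only one edge leaves the path, so $f\cdot\Psi f\ge1-3/(ds)$. We have $ds\ge\max\{\ell,100\}$, so Jensen's inequality for the spectral measure of $f$ gives
$$f\cdot\Psi^{2\ell}f\ge(f\cdot\Psi f)^{2\ell}\ge c.$$
These vectors are orthonormal. Hence $\kappa\ge\frac1N\operatorname{tr}P^2\ge c/s\ge c\min\{1,d/\ell\}$. Lemma 5.1 gives $\kappa\le C\min\{1,d/\ell\}$, which proves balance. ∎

### 5.2 Convergence

#### 5.2.1 Main Result

Let $R_0=\delta^{-2}\ln(M/\delta^2)$. Every horizon covered by the regret theorem of [1] is at least $R_0$.

**Theorem 5.1.** *There are absolute constants $\delta_0,c_0,C_0>0$ such that the following holds for $M\ge2$, $0<\varepsilon\le1$, $\delta\le\delta_0$ and $3\le d<N$. Consider the conditions*
$$N\ge\Gamma\,K/\delta,\qquad k\ge\Gamma\,K\Lambda,\qquad\ell\ge\Gamma\,(K^2/\delta+dK\Lambda).\tag{4}$$

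1. *Suppose $\mu=\delta^2/6$ and (4) holds with $\Gamma=C_0$. Then $\mathsf{Regret}(R)\le5\delta$ for all $R\ge R_0$. This holds on every connected $N$-vertex graph of maximum degree at most $d$, for all $\eta$ and all initial adoptions.*
2. *Suppose $0\le\mu\le\delta^2/6$ and some condition in (4) fails with $\Gamma=c_0$. Then there is such a graph, which is also non-bipartite, on which $\mathsf{Regret}(R)>6\delta$ for all $R\ge R_0$. This holds for $\eta=(1,0,\dots,0)$ and all initial adoptions.*
3. *On any graph where all entries of $\Psi^\ell$ are at most $2/N$, both statements hold for that same graph with the condition on $\ell$ deleted.*

We derive Theorem 5.1 from two results about a general symmetric stochastic matrix $P$.

**Theorem 5.2 (Lower bound).** *Let $P$ be $A$-balanced, let $\eta=(1,0,\dots,0)$ and $0\le\mu\le\delta^2/6$, and fix any initial adoptions. With constants depending only on $A$,*
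$$\mathsf{Regret}(R)\ge c\min\Big\{1,\frac M\varepsilon\sqrt{\kappa+1/k}\Big\}\qquad\text{for all }R\ge3.\tag{5}$$
*Moreover, if $\delta\le\delta_0(A)$ and $\mathsf{Regret}(R)\le6\delta$ for some $R\ge\delta^{-2}$, then*
$$\kappa+\frac1k\le\frac C{K\Lambda}\qquad\text{and}\qquad\big\langle\sqrt{G(T)}\big\rangle\le\frac C{\sqrt K}.\tag{6}$$

**Theorem 5.3 (Upper bound).** *There are absolute constants $\rho,\delta_0>0$ with the following property. Suppose $\delta\le\delta_0$, $\mu=\delta^2/6$, and*
$$\max_iG_i(s)\le\frac{\rho^2}K\Big(\frac1\Lambda+\sqrt{\delta s}\Big)\qquad\text{for }1\le s\le T.\tag{7}$$
*Then $\mathsf{Regret}(R)\le5\delta$ for all $R\ge R_0$, all $\eta$ and all initial adoptions.*

**Remark 5.1.** In [1], the spectral gap of $\Psi$ is treated as a constant and $\ell=O(\log N)$. This choice cannot work on all graphs. If $\ell<(N-1)/200$, then Lemma 5.2(2) with $d=N-1$, together with (5), gives a graph on which the regret is at least an absolute constant, however large $N$ and $k$ are.

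#### 5.2.2 Detailed Proof

Let $\mathcal H_r$ be the history up to the computation of $p^r$, and let $\mathcal F_r$ also include $\Phi^r$. The matrix $P$ always acts on the agent index. For $r\ge1$, put $x^r=Pp^r$. By (2) and (3),
$$y^{r+1}_{ij}=\omega^r_jx^r_{ij}+n^{r+1}_{ij},\qquad\mathbb E[n^{r+1}\mid\mathcal F_r]=0.$$
This defines the noise $n^r$ for $r\ge2$, and we set $n^r=0$ for $r\le1$.

For $r\ge2$, let $\nu_i^r=\sum_j|n_{ij}^r|$ be the total noise and $m_i^r=\sum_j(y_{ij}^r)_-$ the clipped mass. Suppressing the agent and the round, we have
$$Z=\omega\cdot x+\sum_jn_j+m,\qquad m\le\nu,\qquad|Z-1|\le\gamma+\nu.\tag{8}$$

Put $\bar\Delta_r=\mathbb E\langle\Delta(p^r)\rangle=\mathbb E\langle\Delta(x^r)\rangle$. Then
$$\bar\Delta_r/4\le\mathbb E\,\Delta(Q^r)\le e^\delta\bar\Delta_r+\beta^N.\tag{9}$$
For the left side, each agent adopts with probability at least $1-\beta\ge1/4$, and there are at most $N$ adopters. For the right side, condition on $\mathcal F_r$. The number $D$ of adopters other than a given agent is independent of that agent and dominates $\mathrm{Bin}(N-1,1-\beta)$. So $\mathbb E\frac1{1+D}\le\frac1{N(1-\beta)}$. The agent itself adopts with probability at most $\beta$, and nobody adopts with probability at most $\beta^N$.

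The next lemma gives the size of the accumulated noise. Here $|w|$ is the Euclidean norm.

**Lemma 5.3.** *Fix an option $j$, integers $r>s\ge1$, and vectors $w_0,\dots,w_{s-1}\in\mathbb R^N$. Let*
$$Y=\sum_{t<s}\sum_iw_t(i)\,n^{r-t}_{ij},\qquad v=\frac1{\varepsilon^2}\sum_{t<s}\Big(|Pw_t|^2+\frac{|w_t|^2}k\Big).$$
*Conditionally on $\mathcal F_{r-s}$, and hence also unconditionally, for $q\ge2$,*
$$\|Y\|_q\le C\big(\sqrt q+q/\sqrt k\big)\sqrt v,\qquad\mathbb EY^2\ge v/2,\qquad\mathbb EY_+\ge c\sqrt v.$$

*Proof.* Consider one round with weight vector $w$, conditioned on the preceding $\mathcal F$. Its contribution to $Y$ is
$$2\sum_a(Pw)_a(\xi_{aj}-\mathbb E\xi_{aj})+\frac2k\sum_a\ \sum_{\text{tokens of }a}\xi_{aj}\big(w(\text{destination})-(Pw)_a\big).$$
By Hoeffding's lemma, the moment generating function of the first sum is at most $\exp(18\theta^2|Pw|^2/\varepsilon^2)$. Given $\xi$, the terms of the second sum are independent and centered. Their total variance is at most $36|w|^2/(\varepsilon^2k)$, and each is bounded by $12|w|/(\varepsilon k)\le12\sqrt{v/k}$.

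Using $e^t\le1+t+t^2$ for $|t|\le1$ and iterating over the rounds, we get
$$\mathbb Ee^{\theta Y}\le e^{36\theta^2v}\qquad\text{for }|\theta|\le\tfrac1{12}\sqrt{k/v}.$$
Thus $\mathbb P[|Y|\ge t]\le2\exp(-c\min\{t^2/v,\ t\sqrt{k/v}\})$, and integration gives the moment bound.

For the variance, condition further on the adoptions and destinations. The $\xi_{aj}$ are then independent, and each agent is an adopter with probability at least $1/4$. By (2), the round contributes variance at least
$$\frac1{\varepsilon^2}\sum_a\mathbb E\Big(\frac1k\sum_iL_{ai}w(i)\Big)^2=\frac1{\varepsilon^2}\Big(\big(1-\tfrac1k\big)|Pw|^2+\frac{|w|^2}k\Big).$$
Since $|Pw|\le|w|$, this is at least half of the round's term in $v$. Different rounds are orthogonal, so $\mathbb EY^2\ge v/2$. The last claim follows from (1). ∎

We will take $w_t=\alpha_tP^t(i,\cdot)$ with $\alpha_t\in[0,1]$. In that case
$$\varepsilon^2v=\sum_{t<s}\alpha_t^2\Big(P^{2t+2}(i,i)+\frac{P^{2t}(i,i)}k\Big)\le2G_i(s).\tag{10}$$

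We now compare the algorithm with a linear process. Fix $\lambda\in[3\delta,1/2]$. Define arrays indexed by agents and options by $V^1=H^1=B^1=0$ and
$$\begin{aligned}V^{r+1}&=(1-\lambda)PV^r+n^{r+1},\\H^{r+1}&=(1-\lambda)PH^r+(y^{r+1})_-,\\B^{r+1}&=(1-\lambda)PB^r+(y^{r+1})_+\mathbf 1\{\nu^{r+1}>\lambda/2\}.\end{aligned}$$
Thus $V$ accumulates noise, $H$ accumulates clipped mass, and $B$ records exceptionally noisy rounds. Let $(W_t)$ be a walk with transition matrix $P$, started at $i$ and independent of the algorithm. Averaging over this walk only, define
$$S^r_{ij}=\mathbb E_W\max_{0\le t<r}(1-\lambda)^t\big|V^{r-t}_{W_t,j}\big|.$$

**Lemma 5.4.** *Entrywise,*
$$p^r\ge\tfrac12\big((V^r)_+-B^r\big),\qquad0\le H^r\le S^r+B^r.$$
*If $\|\nu_i^r\|_{100\Lambda}\le\lambda/6$ for all $i$ and $r\ge2$, then $\|\sum_jB^r_{ij}\|_8\le\delta^5$.*

*Proof.* Let $\tilde y^1=0$, and let $\tilde y^r=(y^r)_+\mathbf 1\{\nu^r\le\lambda/2\}$ for $r\ge2$. By (3) and (8),
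$$(1-\gamma)p^r\ge(1-\mu-2\gamma-\lambda/2)\,\tilde y^r\ge(1-\lambda)\tilde y^r.$$
Hence $y^{r+1}\ge(1-\lambda)P\tilde y^r+n^{r+1}$. Since $\tilde y=y+y_--y_+\mathbf 1\{\nu>\lambda/2\}$, induction gives
$$\tilde y^r\ge V^r+H^r-B^r.$$
The first claim follows because $p^r\ge\tilde y^r/2\ge0$.

We prove $H^r-B^r\le S^r$ by induction. At an entry where $y^{r+1}<0$, we have $\tilde y^{r+1}=0$, and so $H^{r+1}-B^{r+1}\le-V^{r+1}\le S^{r+1}$. At any other entry,
$$H^{r+1}-B^{r+1}\le(1-\lambda)P(H^r-B^r)\le(1-\lambda)PS^r\le S^{r+1}.$$
The last step is the Markov property of $W$.

Finally, the moment assumption gives $\mathbb P[\nu>\lambda/2]\le3^{-100\Lambda}\le\delta^{100}$ and $\|Z\|_{16}\le3$. So $\|Z\mathbf 1\{\nu>\lambda/2\}\|_8\le3\delta^6$. Summing the geometric series in the definition of $B$ gives $3\delta^6/\lambda\le\delta^5$. ∎

These two lemmas suffice for the lower bound.

**Proof of Theorem 5.2.** Constants in this proof may depend on $A$. Here $\Delta(p)=1-p_1$, and $\omega_j=1-\gamma$ for $j\ne1$. Put $\sigma=\varepsilon^{-1}\sqrt{\kappa+1/k}$.

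By balance, the set $\mathcal I=\{i:P^2(i,i)\ge\kappa/(2A)\}$ has at least $N/(2A)$ agents. Condition on $\mathcal F_r$ and apply Lemma 5.3 to round $r+1$. Every agent has $\|\nu\|_2\le CM\sigma$. Every agent in $\mathcal I$ also has $\mathbb En_j^2\ge c\sigma^2$ and $\mathbb E(n_j)_+\ge c\sigma$.

*Step 1: one round of noise.* For an agent in $\mathcal I$, let $Y=\sum_{j\ne1}(n_j)_+\le\nu$. By (3) and (8), $1-p_1^{r+1}\ge\frac12Y/(2+\nu)$. By Cauchy–Schwarz,
$$\mathbb E\frac Y{2+\nu}\ge\frac{(\mathbb EY)^2}{\mathbb E[\nu(2+\nu)]}\ge c\min\{1,M\sigma\}.$$
Together with (9), this proves (5).

From now on, assume that $\mathsf{Regret}(R)\le6\delta$, that $R\ge\delta^{-2}$, and that $\delta$ is small. Then (5) and (9) give
$$M\sigma\le C\delta,\qquad\sum_{r=1}^{R-1}\bar\Delta_r\le24\delta R.\tag{11}$$

*Step 2: the logarithmic factor.* Since $1/Z\ge2-Z$, we have $p_j^{r+1}\ge(1-\delta-\nu)(y_j)_+$. Sum over $j\ne1$, using $y_+=y+y_-$ and $(y_j)_+\le x_j+|n_j|$:
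$$\Delta(p^{r+1})\ge(1-\gamma)\Delta(x^r)+\sum_{j\ne1}\big(n_j+(y_j)_-\big)-(\delta+\nu)\big(\Delta(x^r)+\nu\big).$$
Given $\mathcal F_r$, we have $\|\nu\|_2\le C\delta$. Taking expectations and averaging over agents,
$$\sum_{j\ne1}\mathbb E\langle(y_j^{r+1})_-\rangle\le\bar\Delta_{r+1}-\bar\Delta_r+C\delta\bar\Delta_r+C\delta^2.$$
By (11), the right side sums over $r<R$ to at most $C\delta^2R$. Consequently, the quantity
$$x^r_{ij}+\delta^{-1}\,\mathbb E[(y^{r+1}_{ij})_-\mid\mathcal F_r]$$
has mean at most $h:=C\delta/M$, when averaged over $r<R$, $i\in\mathcal I$, $j\ne1$ and the history. Fix a choice for which it is at most $h$. Conditionally on that history, $y_{ij}\le h+n_{ij}$ and $\mathbb E(y_{ij})_-\le\delta h$. Therefore $\mathbb P[n_{ij}\le-2h]\le\delta$.

The variable $n_{ij}$ is the centered sum of the independent terms $2L_{ai}\xi_{aj}/k$. Since $L_{ai}\sim\mathrm{Bin}(k,P(a,i))$, their third absolute central moments sum to at most
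$$C\varepsilon^{-3}(\kappa^2+3\kappa/k+1/k^2)\le C\sigma^4.$$
The variance is at least $c\sigma^2$, so the error in Theorem 3.1 is at most $C\sigma\le C\delta$. Thus a standard normal variable falls below $-Ch/\sigma$ with probability at most $C\delta$. This forces $h/\sigma\ge c\sqrt\Lambda$, which is the first inequality in (6).

*Step 3: accumulated noise.* By Step 2, $k\ge100\Lambda$ for small $\delta$, and Lemma 5.3 gives $\|\nu\|_{100\Lambda}\le CM\sigma\sqrt\Lambda\le C\delta$. So Lemma 5.4 applies with $\lambda=C\delta$ for a suitable $C$.

Let $r>T$. Apply Lemma 5.3 and the equality in (10) with $\alpha_t=(1-\lambda)^t$. Since $(1-\lambda)^T\ge c$, we get $\mathbb E(V^r_{ij})_+\ge c\varepsilon^{-1}\sqrt{G_i(T)}$. Therefore
$$\bar\Delta_r\ge c\,\frac M\varepsilon\big\langle\sqrt{G(T)}\big\rangle-\delta^5.$$
At least $R/2$ of the rounds in (11) satisfy $r>T$. This proves the second inequality in (6). ∎

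We turn to the upper bound. Assume (7), and set $\mu=\delta^2/6$ and $\lambda=3\delta$. We choose $\rho$ small first and $\delta_0$ small afterwards. The constants $C$ depend on neither.

Taking $s=1$ in (7) gives $k,N\ge\delta^{-2}$ and $G_i(1)\le2\rho^2/(K\Lambda)$. By Lemma 5.3, conditionally on $\mathcal F_r$,
$$\|n^{r+1}_{ij}\|_{100\Lambda}\le C\rho\delta/M,\qquad\|\nu_i^{r+1}\|_{100\Lambda}\le C\rho\delta\le\delta/3.\tag{12}$$
In particular, all of Lemma 5.4 applies. The bound (12) allows clipped mass of order $\rho\delta$ in a round. The next lemma shows that the average is only of order $\rho\delta^2$.

**Lemma 5.5.** *Let $\bar H_i^r=\sum_jH^r_{ij}$. Then $\|\bar H_i^r\|_8\le C\rho\delta$. Moreover, for $R\ge1/\delta$,*
$$\sum_{r=2}^R\mathbb E\langle m^r\rangle\le C\rho\delta^2R.$$

*Proof.* We first show that $\|S^r_{ij}\|_8\le C\rho\delta/M$. Let $s_0$ and $s_1$ be the largest powers of two not exceeding $T/\Lambda^2$ and $T$, respectively. By (7),
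$$\sigma(s):=\varepsilon^{-1}\max_i\sqrt{G_i(s)}\le C\rho\,\frac\delta M(\delta s)^{1/4}\qquad\text{for }s_0\le s\le s_1.$$
For an integer interval $I$ with left endpoint $\tau$, and for $t\le\tau$, put
$$Y_I(t)=\sum_{u\in I}(1-\lambda)^u\,(P^{u-t}n_j^{r-u})(W_t).$$
For a fixed run of the algorithm, $(Y_I(t))_{t\le\tau}$ is a martingale in the walk. Apply Doob's inequality, and then Lemma 5.3 and (10) conditionally on $W_\tau$. With norms taken over both the run and the walk, for $2\le q\le k$,
$$\Big\|\max_{t\le\tau}|Y_I(t)|\Big\|_q\le2\|Y_I(\tau)\|_q\le C\sqrt q\,(1-\lambda)^\tau\sigma(|I|).\tag{13}$$

The quantity $(1-\lambda)^tV^{r-t}_{W_t,j}$ equals $\sum_IY_I(t)$ for any partition of $\{t,t+1,\dots\}$ into intervals. Call an interval *aligned* if its left endpoint is a multiple of its length. We use a partition with three parts, and bound the $L^8$ norm of the maximum over $t$ for each.

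- The first part is the interval $[t,s_0\lceil t/s_0\rceil)$. Use (13) with $q=\Lambda\ge8$, and bound the $q$-th power of the maximum by the sum over $t$. The result is at most $C\sqrt\Lambda\,\sigma(s_0)\lambda^{-1/\Lambda}\le C\rho\delta/M$.
- The second part has at most one aligned interval of each length $s=s_0,2s_0,\dots,s_1/2$. Use (13) with $q=8$, and sum eighth powers over all aligned intervals of length $s$. The result is at most $C\sigma(s)(\delta s)^{-1/8}\le C\rho(\delta/M)(\delta s)^{1/8}$. These bounds sum over $s$ to at most $C\rho\delta/M$.
- The third part consists of aligned intervals of length $s_1$. Since $\lambda s_1\ge1$, the bounds (13) sum to at most $C\sigma(s_1)\le C\rho\delta/M$.

Jensen's inequality now gives the bound on $S^r_{ij}$, and Lemma 5.4 gives the bound on $\bar H^r_i$. For the last claim, sum the identity $\langle m^{r+1}\rangle=\langle\bar H^{r+1}\rangle-(1-\lambda)\langle\bar H^r\rangle$ over $r$. ∎

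The natural potential $\ln p_{i1}$ is too sensitive to noise when $p_{i1}$ is small. We therefore subtract the accumulated noise and make the potential steeper near zero. Set
$$b=\frac{\delta\Lambda}{72^2M},\qquad z=\Lambda b,\qquad\varphi(u)=\ln u-\frac zu\quad(u\ge b/2),$$
and extend $\varphi$ below $b/2$ by its tangent line. Then $\varphi$ is increasing, concave and $(CM/\delta)$-Lipschitz. Define vectors indexed by agents by $\widetilde V^1=0$ and
$$\widetilde V^{r+1}=\Big(1-\frac\delta\Lambda\Big)P\widetilde V^r+(1-\mu)n_1^{r+1},\qquad u^r=p_1^r-\widetilde V^r+36z\bar H^r+b.$$
The subscript $1$ refers to the best option.

**Lemma 5.6.** *For all $i$ and $r\ge1$,*
$$\mathbb E\varphi(u_i^{r+1})-\mathbb E\varphi\big((Pu^r)_i\big)\ge\tfrac34\delta\,\mathbb E\Delta(x_i^r)-\delta^2-3\,\mathbb Em_i^{r+1}-C\delta^3.$$

*Proof.* We suppress $i$. The symbols $x,\omega,\widetilde V,\bar H$ refer to round $r$, and $y,n,\nu,m,Z$ refer to round $r+1$.

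*Step 1: the growth factor.* Let $Z'=\max\{Z,1/2\}$ and $\alpha=(1-\mu)\omega_1/Z'\in(0,3]$. By (8), $|1/Z'-1|\le2(\gamma+\nu)$. Hence
$$p_1^{r+1}\ge(1-\mu)\frac{y_1}{Z'}+\frac\mu M\ge\alpha x_1+(1-\mu)n_1-2|n_1|(\gamma+\nu)+\frac\mu M.\tag{14}$$
Let $\bar m=\mathbb E[\min\{m,\delta\}\mid\mathcal H_r]$. We bound $\mathbb E[Z'/\omega_1\mid\mathcal H_r]$ using (8) and four observations:

- $Z'\le Z+(\nu-\frac14)_+\le Z+\nu^2$.
- $\sum_jn_j$ is centered given $\mathcal F_r$.
- $\omega_j/\omega_1=e^{\delta(\Phi_j-\Phi_1)}$, so $\mathbb E[\omega\cdot x/\omega_1\mid\mathcal H_r]\le1-\delta\Delta(x)+0.6\delta^2$.
- $m\le\min\{m,\delta\}+(\nu-\delta)_+$, so (1) and (12) give $\mathbb E[(m+\nu^2)/\omega_1\mid\mathcal H_r]\le2\bar m+0.1\delta^2$.

Dividing by $1-\mu$, we obtain
$$\mathbb E[1-1/\alpha\mid\mathcal H_r]\ge\delta\Delta(x)-\delta^2-3\bar m.\tag{15}$$

*Step 2: error terms.* Put
$$D=P\widetilde V-36zP\bar H,\qquad J=2|n_1|(\gamma+\nu)+\frac\delta\Lambda|P\widetilde V|+36z\lambda P\bar H.$$
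By the definitions and (14),
$$Pu^r=x_1+b-D,\qquad u^{r+1}\ge\alpha x_1+b-D+36zm+\frac\mu M-J.\tag{16}$$
Let $\zeta=(|D|-b/2)_++(J-\frac\mu{2M})_+$. We claim that $\mathbb E\zeta\le\delta^4/M$. To prove this, apply (1) to each term of $D$ with threshold $b/4$, and to each term of $J$ with threshold $\mu/(6M)$.

- For $\widetilde V$, split the sum in (10) into blocks of length $T$. Monotonicity of the return probabilities gives $\varepsilon^2v\le C\Lambda\max_iG_i(T)$. Hence $\|P\widetilde V\|_{100\Lambda}\le C\rho\delta\Lambda/M\le b/12$. Since $\frac\delta\Lambda\cdot\frac b4\le\frac\mu{6M}$, each of the two terms containing $\widetilde V$ contributes at most $\delta^{100}/M$.
- By (12), $\|2n_1(\gamma+\nu)\|_{50\Lambda}\le C\rho\delta^2/M\le\mu/(18M)$. This term contributes at most $\delta^{50}/M$.
- By Lemma 5.5, each of the two terms containing $\bar H$ has $L^8$ norm at most $C\delta\Lambda^2$ times its threshold. Each contributes at most $(C\delta\Lambda^2)^8/M$.

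This proves the claim.

*Step 3: the drift.* Let $h$ be the point of $[b/2,3b/2]$ nearest to $b-D$, and put
$$U=x_1+h,\qquad\theta=\frac{x_1}U,\qquad\psi=\frac1U\Big(\frac\mu{2M}+36z\min\{m,\delta\}\Big),\qquad f=1-\theta+\theta\alpha+\psi.$$
The variables $U$ and $\theta$ are $\mathcal H_r$-measurable, and $\psi\le1$ for small $\delta$. Both $U$ and $Uf$ are at least $b/2$. By (16), $Pu^r\le U+\zeta$ and $u^{r+1}\ge Uf-\zeta$. The Lipschitz bound and Step 2 show that dropping $\zeta$ costs at most $C\delta^3$ in expectation.

Use $\ln f\ge1-1/f$, the bound $1-\theta+\theta\alpha\le3$, and convexity of the reciprocal:
$$\varphi(Uf)-\varphi(U)\ge\Big(1+\frac zU\Big)\Big(1-\frac1f\Big)\ge\Big(1+\frac zU\Big)\Big(\theta\Big(1-\frac1\alpha\Big)+\frac\psi{12}\Big).$$
By (15), the expectation of the right side given $\mathcal H_r$ is at least
$$\theta\delta\Delta(x)+\Big(1+\frac zU\Big)\Big(\frac\mu{24MU}-\delta^2\Big)+3\bar m\Big(\frac{z^2}{U^2}-1\Big).$$
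Since $z\delta^2\le\mu/(24M)$, this is at least
$$\theta\delta\Delta(x)+\frac{z\mu}{24MU^2}-\delta^2-3\bar m.$$
If $U\ge6b$, then $\theta\ge3/4$. If $U<6b$, then $z\mu/(24MU^2)\ge\delta$ by the choice of $b$. In both cases the first two terms sum to at least $\frac34\delta\Delta(x)$. ∎

**Proof of Theorem 5.3.** Since $\varphi$ is concave and $P$ is doubly stochastic, $\langle\varphi(Pu)\rangle\ge\langle\varphi(u)\rangle$. Average Lemma 5.6 over agents, sum over $r<R$, and apply Lemma 5.5:
$$\tfrac34\delta\sum_{r=1}^{R-1}\bar\Delta_r\le\mathbb E\langle\varphi(u^R)\rangle-\mathbb E\langle\varphi(u^1)\rangle+(1+C\rho+C\delta)\delta^2R.$$
We have $\mathbb Eu_i^R\le2$, so $\mathbb E\varphi(u_i^R)\le1$ by Jensen's inequality. Whatever the initial adoptions, $u_i^1\ge b$, and so $\varphi(u_i^1)\ge\ln b-\Lambda\ge-\ln(M/\delta^2)-9$.

For $R\ge R_0$ and small $\rho$ and $\delta$, the right side is therefore at most $3\delta^2R$. Thus $\sum_{r<R}\bar\Delta_r\le4\delta R$, and (9) gives
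$$\mathsf{Regret}(R)\le1/R+4\delta e^\delta+\beta^N\le5\delta.\qquad∎$$

It remains to combine the two theorems with the graph estimates of Sec. 5.1.

**Proof of Theorem 5.1.** (1) By Lemma 5.1 and (4), for $s\le T$,
$$G_i(s)\le\frac C{K\sqrt{C_0}}\Big(\frac1\Lambda+\delta s+\sqrt{\delta s}\Big).$$
Since $\delta s\le2$, condition (7) holds when $C_0$ is large. Theorem 5.3 then applies.

(2) We prove the contrapositive. Suppose that each graph in Lemma 5.2 has regret at most $6\delta$ for some initial adoptions and some $R\ge R_0$. Theorem 5.2 on the first graph gives
$$\frac1k\le\frac C{K\Lambda},\qquad\frac TN+\sqrt{\frac T\ell}\le\frac CK.$$
Hence $k\ge cK\Lambda$, $N\ge cK/\delta$ and $\ell\ge cK^2/\delta$.

If $d/\ell\le100(1/N+1/\sqrt\ell)$, these bounds give $d/\ell\le C\sqrt\delta/K\le C/(K\Lambda)$. Otherwise, Theorem 5.2 on the second graph gives $\min\{1,d/\ell\}\le C/(K\Lambda)$, and the right side is below $1$ for small $\delta$. In both cases $\ell\ge c\,dK\Lambda$. So (4) holds with a small absolute constant $\Gamma=c_0$.

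(3) Here $P$ is $2$-balanced and $1/k+s/N\le G_i(s)\le1/k+2s/N$. Theorems 5.2 and 5.3 apply directly. ∎

### 5.3 Privacy Preservation

We have not changed the algorithm, so the per-round $\varepsilon$-LDP guarantee of [1] for an adopter's report is unaffected.

Tao et al. ask how little noise suffices for a given utility. Our proofs use the perturbation only through (2), and they tolerate other constants there. Moreover, privacy itself forces the variance bound. Consider any $\varepsilon$-LDP mechanism on the $M$ options with an unbiased decoding $\xi$. For every input and every $j$, some other input changes the mean of $\xi_j$ by $1$. The likelihood ratio between the two inputs is within $e^\varepsilon-1$ of $1$. By Cauchy–Schwarz,
$$\operatorname{Var}\xi_j\ge(e^\varepsilon-1)^{-2}\ge\frac1{4\varepsilon^2}.$$
Theorems 5.1–5.3 therefore hold for every such mechanism with $|\xi_j|\le C_1/\varepsilon$, with constants that also depend on $C_1$. Within this class, changing Stage 1 improves none of the three thresholds by more than a constant factor.

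## 6 Conclusion and Future Work

For small $\delta$, $\varepsilon\le1$ and $\mu=\delta^2/6$, we have found the worst-case population, number of tokens and walk length needed by the algorithm of [1], each up to a constant factor. All three are governed by the probability that tokens return to their origin during the $1/\delta$ rounds that selection needs to remove a bad option.

Several questions remain. We have not optimized the constants, including $\delta_0$, so the theorems make no numerical prediction for the simulations in [1]. The lower bound for an individual graph assumes balance, and we do not know the right criterion when a few agents are much noisier than the rest. Finally, our lower bounds rely on the clip-and-normalize rule in Stage 3, and other sampling rules may have lower thresholds.
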